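# Two Stages, K Partners per Biomarker: A Degree Threshold for Generic Identifiability of Stage-Varying Coordination

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal cohorts measure different biomarkers in different subjects, so some pairs may never be observed together. The identifiability theorem for ELPAC recovers $K$ coordination axes among $R\ge 2K+1$ biomarkers from the complete within-stage covariance at two stages. We determine how far completeness can be relaxed, for generic parameters, known $K$ and diagonal noise that is constant across stages. With two stages and $R\ge 2K+1$, it suffices that the graph of co-observed pairs is connected and gives each biomarker at least $K$ partners. For unrestricted loadings this is sharp: a $d$-regular design identifies the model if and only if it is connected and $d\ge K$. In that setting, the least number of pairs that leaves finitely many solutions is exactly $\lceil((K-1)R+K)/2\rceil$. For one covariance matrix and large $R$, the corresponding degree threshold is known to be about $(R+K)/2$. We also give a criterion for ELPAC's lower-triangular loadings. For unrestricted loadings, any even number of stages and large $R$, we locate the degree threshold to within one.

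## 1 Introduction

ELPAC, introduced by Ding et al. [1], describes residual dependence among biomarkers by factors whose loadings are fixed and whose variances change with disease stage. Their Theorem 1 identifies these factors once the within-stage covariance is known at two stages. That premise involves every pair of biomarkers. In their cohort, however, the availability of a modality ranges from 13.3% to 73.0%, and one of the two contributing studies supplies no plasma measurements. This raises a question of design: how few pairs must be measured together before the axes, and with them all remaining covariances, are determined?

Several lines of work bear on this question. Multi-group factor analysis and three-way decompositions [2,3] show that two complete slices remove rotational ambiguity. Data fusion methods [4,5] recover a static low-rank covariance from blocks with sufficiently large overlaps. Rigidity-based matrix completion [6,7] treats arbitrary graphs of observed entries. The closest result to ours is that of Garamvölgyi, Jackson, Jordán and Villányi [8]. They show that, for large $R$, minimum degree $(R+K+1)/2$ determines a generic positive semidefinite matrix of rank $K$ from off-diagonal entries, while some connected graphs of minimum degree $(R+K-1)/2$ do not. For tensors, Sørensen and De Lathauwer [9] give rank conditions for uniqueness from sampled fibers, and Cruickshank et al. [10] give packing and stress-matrix conditions. We know of no earlier criterion, for two partially observed covariance matrices and arbitrary $K$, that reaches the parameter count using degrees and connectedness alone.

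We obtain such a criterion from two constructions. The first places the loadings on a Cauchy curve, where the linearized equations become an interpolation problem that can be solved on every graph. The second handles the unknown activations and passes from finitely many solutions to one.

There are three contributions, all for generic parameters:

- With two stages and $R\ge 2K+1$, every connected graph of minimum degree at least $K$ identifies unrestricted loadings, and no regular graph of smaller degree does. For triangular loadings, the positive statement holds with connectedness required on the rows $K,\dots,R$.
- With two stages, unrestricted loadings and $R\ge K+1$, we find the exact minimum number of pairs for finite identifiability.
- With an even number $m$ of stages, unrestricted loadings and large $R$, we give upper and lower degree bounds near $2(K+1)/m-1$ that leave at most one degree undecided.

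## 2 Method

### 2.1 Problem formulation

Fix one subtype and stages $s_1,\dots,s_m$, with $m\ge2$. The within-stage covariances of [1] are

$$\Sigma_\ell=AN_\ell A^\top+D,\qquad \ell=1,\dots,m.$$

Here $A\in\mathbb R^{R\times K}$ has rows $a_i^\top$. The activation matrices $N_\ell=\operatorname{diag}(\nu(s_\ell))$ and the noise matrix $D$ are diagonal with positive entries. We fix the column scales by $N_1=I$ and write $N=(N_2,\dots,N_m)$.

In the **free class**, $A$ is unrestricted. In the **triangular class** of [1], $A$ is lower triangular with positive diagonal. With distinct activation ratios there is no rotation left to fix, so triangularity is a real restriction and the two classes need separate statements.

Two parameters are **equivalent** if they have the same $D$ and a signed permutation matrix $C$ satisfies $a_i'=Ca_i$ and $N_\ell'=CN_\ell C^\top$ for all $i,\ell$. In the triangular class with $R\ge K$, this forces $C=I$.

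A parameter is **generic** if the entries of $(A,N)$ that are not fixed at zero are algebraically independent over $\mathbb Q$. Almost every parameter in each class is generic.

### 2.2 Observation model

Let $G=([R],E)$ join two biomarkers when they are measured together, with the same graph at every stage. Write $i\sim j$ for adjacency and $\delta(G)$ for the minimum degree. The **data** are all variances $(\Sigma_\ell)_{ii}$ and the covariances $(\Sigma_\ell)_{ij}$ with $i\sim j$.

Consider Gaussian subjects at these stages whose observed coordinates are assigned by the design. Their law depends on $(A,N,D)$ only through the data. Our lower bounds therefore hold for every estimator and sample size.

Since $D$ is unknown, the first-stage variances serve only to determine it. The rest of the data is equivalent to the polynomial map

$$\Phi_G(A,N)=\Big(\big(a_i^\top N_\ell a_j\big)_{i\sim j,\ 1\le \ell\le m},\ \big(a_i^\top(N_\ell-I)a_i\big)_{i\in[R],\ 2\le\ell\le m}\Big).$$

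We say that $G$ **identifies** a class if every generic parameter is equivalent to every parameter of that class with the same data. It **finitely identifies** the class if every generic parameter shares its data with only finitely many others.

### 2.3 Construction I: Cauchy loadings

Let $m=2$ and work over $\mathbb C$, which does not affect generic Jacobian ranks. Put

$$x_i=(N_2-I)^{1/2}a_i,\qquad \Lambda=(N_2-I)^{-1}=\operatorname{diag}(\lambda_1,\dots,\lambda_K).$$

This is a local change of coordinates that preserves zero patterns. The data become $x_i^\top x_i$ at vertices, and $x_i^\top x_j$ and $x_i^\top\Lambda x_j$ on edges.

A perturbation $y_i$ of the rows and $\dot\Lambda=\operatorname{diag}(\dot\lambda_k)$ of $\Lambda$ lies in the kernel of the Jacobian exactly when

$$y_i^\top x_i=0\qquad(\text{all }i),\tag{1}$$

$$y_i^\top x_j+y_j^\top x_i=0\qquad(i\sim j),\tag{2}$$

$$y_i^\top\Lambda x_j+y_j^\top\Lambda x_i+x_i^\top\dot\Lambda x_j=0\qquad(i\sim j).\tag{3}$$

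Set $x(t)=\big((\lambda_k-t)^{-1}\big)_{k\le K}$ and choose $x_i=x(t_i)$. Encode each perturbation as a rational function,

$$\eta_i(t)=y_i^\top(\Lambda-t_iI)\,x(t)=\sum_k\frac{(\lambda_k-t_i)\,y_{ik}}{\lambda_k-t}.\tag{4}$$

Then $\eta_i(t_i)=\sum_k y_{ik}$ and $\eta_i'(t_i)=y_i^\top x_i$. Also, $(\Lambda-t_iI)x_i$ is the all-ones vector. When $\dot\Lambda=0$, equation (1) and the combination $(3)-t_i\,(2)$ therefore read

$$\eta_j'(t_j)=0\quad(\text{all }j),\qquad \eta_i(t_j)+\eta_j(t_j)=0\quad(\text{all ordered pairs }i\sim j).\tag{5}$$

Each equation now involves one evaluation point, so the points can be sent to infinity one at a time. The same Cauchy structure underlies the Loewner pencils of rational interpolation [11].

### 2.4 Construction II: pure indicators and a deleted biomarker

To control $\dot\lambda_k$, give one biomarker $w$ the row $x_w=e_k$, the $k$th unit vector. On its edges, the combination $(3)-\lambda_k\,(2)$ becomes

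$$\big((\Lambda-\lambda_kI)y_w+\dot\lambda_ke_k\big)^\top x_j=0\qquad(j\sim w).\tag{6}$$

Thus $K$ neighbors force $\dot\lambda_k=0$.

For uniqueness, we delete a biomarker $v$ and show that the remaining design has finitely many solutions. The row $a_v$ is then algebraically independent of all of them, and its edges select the true one. This deletion argument is adapted from Tanigawa [12] and Jackson, Jordán and Tanigawa [7].

The special rows in both constructions serve only to show that certain determinants are nonzero polynomials. The true loadings need not have either form.

### 2.5 Conditional identifiability

**Theorem 1 (Two stages).** *Let $m=2$ and $\delta(G)\ge K$. Assume that $R\ge2K+1$ or $\delta(G)\ge K+1$.*

*(a) $G$ identifies the free class if and only if it is connected.*

*(b) $G$ identifies the triangular class if and only if its induced subgraph on $\{K,\dots,R\}$ is connected.*

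**Theorem 2 (Exact number of pairs).** *Consider the free class with $m=2$ and $R\ge K+1$.*

*(a) If $2|E|<(K-1)R+K$, every generic parameter lies on a positive-dimensional manifold of parameters with the same data, along which some unobserved covariance varies.*

*(b) If $\delta(G)\ge K-1$ and at least $K$ vertices have degree at least $K$, then $G$ finitely identifies the class.*

*(c) The least number of edges in a finitely identifying graph is $\lceil((K-1)R+K)/2\rceil$.*

Theorems 1(a) and 2(a) together give the threshold.

**Corollary.** *For $m=2$ and $R\ge2K+1$, a $d$-regular graph identifies the free class if and only if it is connected and $d\ge K$.*

**Theorem 3 (More stages).** *Consider the free class with $m\ge3$. Let $h=\lfloor m/2\rfloor$ and let $d\ge1$ be an integer.*

*(a) If $h(d+1)\ge K+1$ and $R>(m-1)K(d^2+d+1)$, every connected graph with $\delta(G)\ge d$ identifies the class.*

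*(b) If $m(d+2)\le2(K+1)$, no $d$-regular graph finitely identifies it.*

For even $m$, the degree conditions in (a) and (b) leave at most one value of $d$ undecided. They leave none when $h$ divides $K+1$.

*Proof sketch.* **(i)** System (5) has only the zero solution when all degrees are at least $K-1$. **(ii)** Equation (6) extends this to unknown activations. **(iii)** One further neighbor per vertex permits vertex deletion, which identifies the activations and then each neighborhood up to a signed permutation. Connectedness makes these permutations agree. **(iv)** The lower bounds follow from counting equations. Appendix B gives the full proofs.

## 3 Example designs

**The dimensions of the ELPAC cohort.** The fit in [1] has $R=22$ and nominal rank $K=8$. For generic free loadings, our results give the following.

| Design | Stages | Pairs | Conclusion |
|---|---|---|---|
| Complete covariance | 2 | 231 | identified |
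| Any connected 8-regular graph | 2 | 88 | identified |
| Any graph with eight degrees 8 and fourteen degrees 7 | 2 | 81 | finitely identified |
| Any graph with at most 80 edges | 2 | at most 80 | a continuum of solutions |

A static factor model with unknown $D$ needs at least $KR-\binom K2=148$ pairs to determine $AA^\top$, by counting parameters.

**Purely cross-modal observation.** Split the 22 biomarkers into two groups of 11 and take any connected 8-regular bipartite graph between them. No within-group covariance is observed, and no principal $3\times3$ block is complete. Theorem 1(a) still recovers all eight axes and all missing covariances at both stages.

**One shared biomarker.** Two fully observed panels of $K+1$ biomarkers that share one biomarker satisfy Theorem 1(a). In a static model with $K\ge2$, one panel can be transformed by any orthogonal map that fixes the shared row, so the cross-panel covariances are undetermined.

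## 4 Discussion

In [1], variation across stages is used to resolve the factor decomposition of a complete covariance. Our results show that it can also replace most of the pairwise observations. For generic free loadings and large $R$, a second stage lowers the minimum degree that guarantees identification on connected graphs from about $(R+K)/2$ to $K$.

**Limitations.** Like Theorem 1 of [1], our results start from within-stage moments. Recovering those moments when stage is latent is a separate problem, and it can fail for general Gaussian mixtures [13]. We assume known $K$ and generic parameters, and give neither stability bounds nor an efficient algorithm.

Several cases remain open. When $\delta(G)=K$ and $R\le2K$, we prove only finite identifiability of the free class. The exact edge count also concerns finite identifiability. We do not claim that degree $K$ is optimal in the triangular class, which has $\binom K2$ fewer parameters. For odd $m$, the bounds in Theorem 3 differ by a factor of about $m/(m-1)$.

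## A Appendix roadmap

Section B.1 collects algebraic facts. Sections B.2 and B.3 establish the Jacobian ranks, and B.4 supplies the deletion step. Sections B.5 and B.6 prove the theorems.

## B Identifiability details

### B.1 Algebraic facts

We allow complex parameters with the zero pattern of the class, and define genericity as before. Algebraic closures are taken in $\mathbb C$. We write $A_T$ for the rows of $A$ indexed by $T$, and $A_{-T}$ for the other rows. Let $\Psi$ be a polynomial map with rational coefficients.

**(F1)** A polynomial matrix with full column rank at one point has full column rank on a dense Zariski-open set. If its coefficients are rational, that set contains every generic point.

**(F2)** If the Jacobian of $\Psi(p,q)$ with respect to $p$ has full column rank somewhere, then at every generic $(p,q)$ the coordinates of $p$ are algebraic over $\mathbb Q(\Psi(p,q),q)$. This is the Jacobian criterion. When there is no $q$, the fiber through a generic point is finite.

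**(F3)** Generic points are Zariski dense in the fiber of $\Psi$ through a generic point $p\in\mathbb C^n$.

To see (F3), let $\rho$ be the dimension of the image, which is also the transcendence degree of $\mathbb Q(\Psi(p))$. Every component of the fiber has dimension at least $n-\rho$ and is defined over the countable field $\overline{\mathbb Q(\Psi(p))}$. Its points of transcendence degree at least $n-\rho$ over that field are therefore dense. Any such point $p'$ satisfies $\mathbb Q(p')\supseteq\mathbb Q(\Psi(p))$, so it has transcendence degree $n$ over $\mathbb Q$.

### B.2 Interpolation on a graph

Fix distinct nonzero $\lambda_1,\dots,\lambda_K$. For $P\subseteq[K]$ and an integer $z\ge1$, let

$$V(P,z)=\Big\{\eta(t)=\sum_{k\in P}\frac{c_k}{\lambda_k-t}\ :\ \eta(t)=O(t^{-z})\text{ as }t\to\infty\Big\}.$$

Over the denominator $\prod_{k\in P}(\lambda_k-t)$, the numerator of such a function has degree at most $|P|-z$.

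**Lemma 1.** *Let $H$ be a graph with sets $P_i\subseteq[K]$ and integers $z_i\ge1$ satisfying*

$$|P_i|\le\deg_H(i)+z_i\qquad\text{for every vertex }i.$$

*There are distinct points $t_i\notin\{\lambda_1,\dots,\lambda_K\}$ for which system (5) on $H$, with $\eta_i\in V(P_i,z_i)$, has only the zero solution.*

*Proof.* We use induction on the number of vertices. The empty graph is trivial.

Choose a vertex $w$ with $z_w$ maximal. On $H-w$, increase $z_i$ by one at each neighbor of $w$. The hypothesis is preserved, so induction supplies points $t_i$, $i\ne w$, for this smaller system. Fix them.

Only the equations evaluated at $t_w$ depend on $t_w$. Write them as

$$t_w^{z_w+1}\eta_w'(t_w)=0,\qquad t_w^{z_i}\big(\eta_i(t_w)+\eta_w(t_w)\big)=0\quad(i\sim w).$$

Put $L_i=\lim_{t\to\infty}t^{z_i}\eta_i(t)$. Since $z_w\ge z_i$, these linear equations converge as $t_w\to\infty$ to

$$-z_wL_w=0,\qquad L_i+\mathbf 1\{z_i=z_w\}\,L_w=0\quad(i\sim w).$$

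Take a solution of the limiting system. As $z_w\ge1$, we have $L_w=0$, and then $L_i=0$ for every $i\sim w$. So $\eta_w$ and its neighbors each vanish to one higher order at infinity. The functions $(\eta_i)_{i\ne w}$ now solve the smaller system, and hence are zero.

The remaining equations say that $\eta_w(t_j)=0$ for all $j\sim w$. The numerator of $\eta_w$ thus has $\deg_H(w)$ distinct roots, while its degree is at most $|P_w|-z_w-1<\deg_H(w)$. Hence $\eta_w=0$.

The limiting coefficient matrix has full column rank, so the same holds for all sufficiently large $t_w$. ∎

When all $z_i$ start equal, the elimination order in this proof is maximum cardinality search [14].

**Lemma 2.** *Consider (1)–(3) on a graph $H$, with $\dot\Lambda=0$ and each $y_i$ supported on $P_i$. In either case below, some choice of rows $x_i\in\mathbb C^K$ leaves only the zero solution.*

*(a) $|P_i|\le\deg_H(i)+1$ for all $i$.*

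*(b) $|P_i|\le\deg_H(i)+2$ for all $i$, and the equations $y_i^\top\Lambda x_i=0$ are added.*

*Proof.* Take $x_i=x(t_i)$ with distinct $t_i\notin\{\lambda_1,\dots,\lambda_K\}$. The map (4) sends $y_i$ injectively to $\eta_i\in V(P_i,1)$, and these functions satisfy (5). Part (a) is then Lemma 1 with all $z_i=1$.

In (b), the added equation and (1) give $\eta_i(t_i)=y_i^\top(\Lambda-t_iI)x_i=0$. By (5), $\eta_i$ has a double zero at $t_i$ and a zero at each $t_j$ with $j\sim i$. Its numerator has degree at most $\deg_H(i)+1$, so it vanishes. ∎

### B.3 Jacobian ranks

The next statement covers both classes of loadings.

**Proposition 1.** *Let $m=2$, $\delta(H)\ge K-1$ and $0\le r\le K$. Let $w_1,\dots,w_r$ be distinct vertices, with integers $n_{w_1}\le\dots\le n_{w_r}\le K$ satisfying*

$$k\le n_{w_k}\le\deg_H(w_k).$$

*Put $n_i=K$ at all other vertices, and restrict each $a_i$ to be supported on $[n_i]$. Then the Jacobian of $\Phi_H$ with respect to these loadings and the first $r$ diagonal entries of $N_2$ has full column rank at generic points.*

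*Proof.* Use the coordinates of Section 2.3, with $\Lambda$ fixed as in B.2. For $0\le k\le r$, let $H_k=H-\{w_1,\dots,w_k\}$. For $i\in H_k$, put

$$P_i^k=[n_i]\setminus\{l\le k:w_l\sim i\}.$$

Since $n_i\ge k$ on $H_k$,

$$|P_i^k|=n_i-\deg_H(i)+\deg_{H_k}(i).\tag{7}$$

Let $\mathcal S_k$ be system (1)–(3) on $H_k$, with $y_i$ supported on $P_i^k$ and with $\dot\lambda_l=0$ unless $k<l\le r$. We show by downward induction on $k$ that some rows $x_i$ supported on $[n_i]$ leave $\mathcal S_k$ with only the zero solution. The case $k=0$ and (F1) then prove the proposition.

For $k=r$, all $n_i$ on $H_r$ equal $K$, and (7) gives $|P_i^r|\le\deg_{H_r}(i)+1$. Lemma 2(a) applies.

Assume the claim for some $k\ge1$, and put $w=w_k$ and $P=P_w^{k-1}$. Then $k\in P$. By (7), $w$ has at least $|P|$ neighbors in $H_{k-1}$, and each such neighbor $j$ has $n_j\ge n_w$. By (F1), we may therefore choose the rows on $H_k$ so that $\mathcal S_k$ has only the zero solution and these neighbors' rows, restricted to $P$, span $\mathbb C^P$.

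Set $x_w=e_k$ and take a solution of $\mathcal S_{k-1}$. The vector $(\Lambda-\lambda_kI)y_w+\dot\lambda_ke_k$ is supported on $P$, so (6) makes it zero. This gives $\dot\lambda_k=0$ and $y_{wl}=0$ for $l\ne k$. Equation (1) gives $y_{wk}=0$, and (2) then gives $y_{jk}=0$ at each neighbor $j$ of $w$. The remaining unknowns solve $\mathcal S_k$, so they vanish. ∎

**Proposition 2.** *In the free class, let $h=\lfloor m/2\rfloor$ and $d\ge1$. If $h(d+1)\ge K+1$ and $\delta(H)\ge d-1$, then the Jacobian of $\Phi_H$ with respect to $A$ has full column rank at generic points.*

*Proof.* Temporarily let $N_1$ be any diagonal matrix, and put $Q_1=N_1$ and $Q_\ell=N_\ell-N_1$ for $\ell\ge2$. The kernel equations are

$$y_i^\top Q_\ell a_j+y_j^\top Q_\ell a_i=0\quad(i\sim j,\ \ell\ge1),\qquad y_i^\top Q_\ell a_i=0\quad(\ell\ge2).$$

It suffices to find one choice of $A$ and diagonal $Q_\ell$ with trivial kernel. A small perturbation then makes $N_1$ invertible, and rescaling the columns of $A$ restores $N_1=I$.

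Since $K\le d+(h-1)(d+1)$, we can partition $[K]$ into $h$ groups, the first of size at most $d$ and the others of size at most $d+1$. On group $g$, let $Q_{2g-1}$ agree with $\Lambda$ and let $Q_{2g}$ agree with $I$. Let both vanish outside that group.

The equations with $\ell\le2h$ now split into one system per group. Lemma 2(a) handles the first group and Lemma 2(b) handles the others. ∎

### B.4 The deletion step

**Lemma 3.** *Let $(A,N)$ be generic and suppose $\Phi_G(A',N')=\Phi_G(A,N)$. Let $T$ be a set of neighbors of a vertex $v$. Assume one of the following:*

- *$m=2$ and $|T|\ge K$, in either class;*
- *$m\ge3$ and $m|T|\ge K$, in the free class.*

*Suppose the $K$ entries of $a_v$ are algebraically independent over a field $F\subseteq\mathbb C$ that contains the entries of $N$, $N'$, $A_T$ and $A_T'$. Then some signed permutation matrix $C$ satisfies $N_\ell'=CN_\ell C^\top$ for all $\ell$, and $a_i'=Ca_i$ for all $i\in T\cup\{v\}$.*

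*Proof.* Stack $A_TN_1,\dots,A_TN_m$ into a matrix $B$ with $K$ columns, and define $B'$ in the same way.

First, $B$ has rank $K$. If $m=2$, then $A_T$ already has rank $K$. This includes the triangular class: for rows $i_1<\dots<i_K$, none of the entries $A_{i_k,k}$ is fixed at zero, so the determinant is a nonzero polynomial. If $m\ge3$, the columns of $B$ are generic tensor products $(1,\nu_2,\dots,\nu_m)\otimes a$. Such products span $\mathbb C^{m|T|}$, so $K\le m|T|$ generic ones are independent.

The edges at $v$ give $Ba_v=B'a_v'$. A row vector over $F$ that annihilates $B'$ annihilates $Ba_v$, and hence annihilates $B$ by algebraic independence. Thus $B=B'C$ for a matrix $C$ over $F$. Both $B'$ and $C$ have rank $K$, and so $a_v'=Ca_v$.

The variance differences at $v$ now give identities between quadratic forms over $F$ evaluated at $a_v$. By algebraic independence,

$$C^\top(N_\ell'-I)C=N_\ell-I\qquad(\ell\ge2).\tag{8}$$

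If $m=2$, the two blocks of $B=B'C$ give $A_T'CN_2=A_T'N_2'C$. Since $A_T'=A_TC^{-1}$ has rank $K$, we obtain $CN_2C^{-1}=N_2'$. If $m\ge3$, then (8) gives

$$C\,(N_2-I)^{-1}(N_3-I)\,C^{-1}=(N_2'-I)^{-1}(N_3'-I).$$

In both cases, $C$ conjugates a diagonal matrix with distinct entries to a diagonal matrix. So $C$ is the product of a permutation matrix and a diagonal matrix.

Relabel the primed factors so that $C=\operatorname{diag}(c_k)$. The first block of $B=B'C$ says that the $k$th column of $A_T$, which is nonzero, is $c_k$ times that of $A_T'$. The other blocks then give $N_\ell'=N_\ell$. Finally, (8) gives $c_k^2=1$, so $a_i'=Ca_i$ on $T$ as well. ∎

### B.5 Proof of Theorems 1 and 3(a)

Let $U=[R]$ in the free class and $U=\{K,\dots,R\}$ in the triangular class. These are the rows with $K$ free entries. Assume first that the induced subgraph $G[U]$ is connected.

Let $(A,N)$ be generic. Equivalence classes are finite, so by (F3) it suffices to show that every *generic* complex $(A',N')$ with the same value of $\Phi_G$ is equivalent to $(A,N)$.

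**Step 1 (activations, two stages).** We choose $v\in U$ so that Proposition 1 applies to $G-v$ with $r=K$. For every $v$ we have $\delta(G-v)\ge K-1$.

In the free class, take $v$ of minimum degree. If $\delta(G)\ge K+1$, all vertices of $G-v$ have degree at least $K$. Otherwise $R\ge2K+1$, and the $R-K-1\ge K$ non-neighbors of $v$ keep degree at least $K$. In either case, take $K$ such vertices as the $w_k$, with all $n_i=K$.

In the triangular class, take $w_k=k$ and $n_k=k$. We need only that vertex $K$ keeps degree at least $K$. If its degree exceeds $K$, any $v>K$ works. Otherwise $R\ge2K+1$, and one of the $R-K\ge K+1$ vertices $v>K$ is not adjacent to it.

By (F2), the entries of $A'_{-v}$ and $N'$ are algebraic over the field generated by $\Phi_{G-v}(A',N')=\Phi_{G-v}(A,N)$. They therefore lie in

$$F_v=\overline{\mathbb Q(A_{-v},N)}.$$

The entries of $a_v$ are algebraically independent over $F_v$. Lemma 3, applied with all neighbors of $v$, shows that $N'$ is a relabeling of $N$.

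**Step 2 (activations, three or more stages).** For each vertex $i$, choose a set $T_i$ of $d$ neighbors. Form an auxiliary graph by joining two vertices when they lie in a common set $T_i\cup\{i\}$. It has at most $R\binom{d+1}2$ edges, so its average degree is at most $d(d+1)$. By Turán's bound, it has an independent set $S$ with

$$|S|\ge\frac{R}{d^2+d+1}>(m-1)K.$$

Each set $T_i\cup\{i\}$ meets $S$ at most once. Hence $\delta(G-S)\ge d-1$, and $T_v\cap S=\emptyset$ for $v\in S$.

Let $F=\overline{\mathbb Q(A_{-S},N,N')}$. Proposition 2 and (F2) place the entries of $A'_{-S}$ in $F$. The $K|S|$ entries of $A_S$ are algebraically independent over $\mathbb Q(A_{-S},N)$, and $N'$ has $(m-1)K$ entries. So $A_S$ has transcendence degree at least

$$K|S|-(m-1)K>(K-1)|S|$$

over $F$. Some row $a_v$ with $v\in S$ must therefore have all $K$ entries algebraically independent over $F$.

Since $K<h(d+1)\le md$, Lemma 3 applies with $T=T_v$. Again $N'$ is a relabeling of $N$.

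**Step 3 (loadings on each neighborhood).** Now let $v\in U$ be arbitrary. The Jacobian of $\Phi_{G-v}$ with respect to the loadings has full column rank at generic points. This follows from:

- Proposition 1 with $r=0$, in the free class with $m=2$;
- Proposition 1 with $r=K-1$ and $w_k=n_k=k$, in the triangular class;
- Proposition 2, when $m\ge3$.

By Steps 1 and 2, $\mathbb Q(N')=\mathbb Q(N)$. So (F2) places the entries of $A'_{-v}$ in $F_v$. Lemma 3, applied with all neighbors of $v$, gives a signed permutation $C_v$ such that $N_\ell'=C_vN_\ell C_v^\top$ and $a_i'=C_va_i$ for $i=v$ and for all $i\sim v$.

**Step 4 (agreement across neighborhoods).** If $u,v\in U$ are adjacent, then $C_ua_v=a_v'=C_va_v$. The entries of $a_v$ are linearly independent over $\mathbb Q$, so $C_u=C_v$. As $G[U]$ is connected, all the $C_v$ equal one matrix $C$.

At most $K-1$ vertices lie outside $U$. Each has degree at least $K$, so each has a neighbor in $U$. Hence $a_i'=Ca_i$ for every $i$. The first-stage variances then give $D'=D$.

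**Step 5 (necessity in Theorem 1).** Suppose $G[U]$ is disconnected. Choose a component that does not contain vertex $K$, and negate $A_{iK}$ for every $i$ in it. Column $K$ vanishes outside $U$, so the data are unchanged and the new parameter belongs to the same class.

Row $a_K$ is unchanged, so an equivalence between the two parameters would need $C=I$. The parameters differ, and hence are inequivalent. ∎

### B.6 Proof of Theorems 2 and 3(b)

**Step 1 (lower bounds).** In the free class, $\Phi_G$ has $KR+(m-1)K$ variables and $(m-1)R+m|E|$ coordinates. Its Jacobian has maximal rank at a generic real parameter, and hence constant rank nearby. Suppose

$$(m-1)R+m|E|<KR+(m-1)K.\tag{9}$$

By the constant rank theorem, the real fiber through that parameter is locally a manifold of positive dimension. Along it, set $D_{ii}=(\Sigma_1)_{ii}-a_i^\top a_i$, using the original first-stage variances. The data stay fixed, and all activations and noise variances remain positive nearby. So $G$ does not finitely identify the class.

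For a $d$-regular graph, the left side of (9) is $\big(m(d+2)/2-1\big)R$. This is at most $KR$ when $m(d+2)\le2(K+1)$, which proves Theorem 3(b).

For $m=2$, (9) is the inequality $2|E|<(K-1)R+K$. When $R\ge K+1$, Proposition 1 with $r=K$ and all $n_i=K$ applies to the complete graph, whose data map is therefore injective near every generic parameter. Some covariance outside $E$ must then vary along the manifold. This proves Theorem 2(a).

**Step 2 (finite identifiability).** Under the hypotheses of Theorem 2(b), Proposition 1 applies with $r=K$ and all $n_i=K$. By (F2), the fiber of $\Phi_G$ through a generic parameter is finite. Each point of it determines $D$, which proves Theorem 2(b).

**Step 3 (attaining the bound).** Put $M=\lceil((K-1)R+K)/2\rceil$. Since $R\ge K+1$,

$$(K-1)R+K\le2M\le KR\le R(R-1).$$

Among graphs with $R$ vertices and $M$ edges, choose one that minimizes the sum of squared degrees. Its degrees differ by at most one. Indeed, if $\deg(u)\ge\deg(v)+2$, then $u$ has a neighbor $j\ne v$ that is not adjacent to $v$, and replacing $uj$ by $vj$ lowers the sum.

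All degrees therefore lie in $\{K-1,K\}$, and $2M-(K-1)R\ge K$ vertices have degree $K$. This graph finitely identifies the free class by Theorem 2(b), and no graph with fewer edges does by Theorem 2(a). This proves Theorem 2(c). ∎
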